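\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Kx}{\mathbb{K}[x]}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\hm}[1]{\widehat{\mathbf{#1}}}
\newcommand{\sO}{\widetilde{\mathcal{O}}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\stack}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Faster deterministic computation of the Hermite normal form and
determinant of a polynomial matrix\\ with unbalanced column degrees}
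\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a nonsingular $n\times n$ matrix of univariate polynomials over any
field, with column degrees $d_1\ge\dots\ge d_n$. We compute its determinant and
its column Hermite normal form deterministically in
$\sO(n^\omega+n\sum_j j^{\omega-2}d_j)$ field operations, where
$2<\omega\le 3$ is a fixed feasible exponent for matrix multiplication. More
generally, we replace the generic determinant bound in the cost obtained by
Labahn, Neiger and Zhou with a weighted bound. The weighted bound is never
larger, and it is smaller by a factor of up to $n^{\omega-2}$ when the high
degrees are concentrated in few columns. There is no gain for uniform degrees.
For the Hermite form, rows cannot be discounted in the same way: over a field
with at least $n$ elements, the case of one nonconstant row is already as hard
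as a matrix product in the average degree.
\end{abstract}

\section{Introduction}

Let $\K$ be a field and let $\m A\in\Kx^{n\times n}$ be nonsingular. The module
generated by the columns of $\m A$ has exactly one lower triangular basis in
which every diagonal entry is monic and has larger degree than the other
entries of its row. This basis is the \emph{Hermite normal form} of $\m A$. The
product of its diagonal entries is a constant multiple of $\det(\m A)$.

We study how the cost of computing these two objects depends on the
distribution of the degrees in $\m A$. We count operations in $\K$, and $\sO$
hides factors that are polylogarithmic in the dimension and the degrees. We fix
$\omega$ with $2<\omega\le3$ such that $n\times n$ matrices over commutative
$\K$-algebras can be multiplied in $\bO(n^\omega)$ operations.

For a matrix of degree $d$, the cost $\sO(n^\omega d)$ was first reached with
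Las Vegas algorithms, by Storjohann \cite{Sto03} for the determinant and by
Gupta and Storjohann \cite{GS11,Gup11} for the Hermite form. Labahn, Neiger and
Zhou \cite[Theorems 1.1 and 1.2]{LNZ} then solved both problems
deterministically in
\begin{equation}\label{eq:old}
  \sO\bigl(n^\omega+n^{\omega-1}D(\m A)\bigr)
\end{equation}
operations. Here $D(\m A)=\max_\pi\sum_i\max(0,\deg a_{i,\pi(i)})$, with $\pi$
ranging over the permutations, is the generic determinant bound of \cite{GSSV}.
It is at most the sum of the column degrees.

Later work has extended this result to shifted Popov forms \cite{NV17} and has
treated rectangular matrices \cite{NRS18}. Neiger and Pernet \cite{NP21} removed
logarithmic factors for the determinant of a reduced matrix. Berthomieu, Neiger
and Passe \cite{BNP26} compute submatrices of the Hermite form faster when the
displacement rank is small. For unstructured matrices, \eqref{eq:old} is to our
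knowledge still the best published bound, up to logarithmic factors.

The bound \eqref{eq:old} comes from balancing the degrees, and balancing can be
wasteful. If one column has degree $D$ and the others are constant, expansion
along that column gives the determinant in $\bO(n^\omega+nD)$ operations rather
than $\sO(n^\omega+n^{\omega-1}D)$. We obtain savings of this kind for
arbitrary column degrees, and for the Hermite form as well.

Call a pair $(r,c)$ of tuples of nonnegative integers a \emph{cover} of $\m A$
if $\deg a_{ij}\le r_i+c_j$ for all $i,j$. Its \emph{size} is $|r|+|c|$, the sum
of all its entries. By Egerv\'ary's theorem \cite{Ege31}, $D(\m A)$ is the least
size of a cover. Writing $c_{(1)}\ge\dots\ge c_{(n)}$ for the sorted entries of
$c$, we define the \emph{weighted determinant bound}
\[
  W(\m A)=\min_{\text{covers }(r,c)}
  \Bigl(|r|+\sum_{j=1}^n (j/n)^{\omega-2}\,c_{(j)}\Bigr).
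\]
Since the weights lie between $n^{2-\omega}$ and $1$, we have
$n^{2-\omega}D(\m A)\le W(\m A)\le D(\m A)$.

Like \cite{GJV03,LNZ}, we perform block elimination with kernel bases. We
eliminate the columns in order of increasing degree, so that the dimension falls
while the degree rises. A column of high degree is not updated at each step.
Instead we accumulate the transformations, and apply them to that column only
once their product has few rows. This gives our first result.

\begin{theorem}\label{thm:det}
Over any field $\K$, the determinant of a nonsingular $\m A\in\Kx^{n\times n}$
can be computed deterministically in
$\sO\bigl(n^\omega+n^{\omega-1}\min(W(\m A),W(\m A^{\mathsf T}))\bigr)$
operations. In particular $\sO(n^\omega+n\sum_j j^{\omega-2}d_j)$ operations
suffice, where $d_1\ge\dots\ge d_n$ are either the column degrees or the row
degrees.
\end{theorem}

The Hermite form raises two further difficulties. First, a kernel basis forgets
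the torsion of the cokernel of the eliminated columns, and this torsion may need
almost $n$ generators. We capture it deterministically by a few extra rows and
one modulus of low degree. That the $k$th largest invariant factor has small
degree is familiar from the randomized algorithms of \cite{EGV00,Sto03}. Second,
the elimination does not respect the order of the rows, on which the Hermite
form depends. We follow the two-stage plan of \cite{GS11,LNZ}, finding first the
diagonal degrees and then the entries. We show that, once the Hermite form of a
smaller matrix is known, both stages are problems of low degree.

\begin{theorem}\label{thm:hermite}
Over any field $\K$, the Hermite form of a nonsingular $\m A\in\Kx^{n\times n}$
can be computed deterministically in $\sO(n^\omega+n^{\omega-1}W(\m A))$
operations. In particular $\sO(n^\omega+n\sum_j j^{\omega-2}d_j)$ operations
suffice, where $d_1\ge\dots\ge d_n$ are the column degrees.
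\end{theorem}

For a comparison, let column $j$ have degree $\lfloor d(n/j)^\gamma\rfloor$,
with $d\ge1$ and $\gamma\ge0$ fixed. Up to logarithmic factors, the costs are
as follows.
\[
\begin{array}{l|ccc}
 & \gamma\le1 & 1\le\gamma\le\omega-1 & \gamma\ge\omega-1\\ \hline
\text{size of the input} & n^2d & n^{1+\gamma}d & n^{1+\gamma}d\\
\text{bound \eqref{eq:old}} & n^\omega d & n^{\omega-1+\gamma}d & n^{\omega-1+\gamma}d\\
\text{Theorems \ref{thm:det} and \ref{thm:hermite}} & n^\omega d & n^\omega d & n^{1+\gamma}d
\end{array}
\]
For every $\gamma$, the new cost is that of reading the input and doing one
matrix product in degree $d$. For $\gamma>1$ and generic coefficients it is
polynomially smaller than $n^{\omega-1}\deg\det(\m A)$. On the other hand,
$W(\m A)$ and $D(\m A)$ have the same order when the degrees are uniform, or
when the high-degree entries fill one row and one column. In these cases we do
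not improve on \eqref{eq:old}.

Section~\ref{sec:prelim} lists the known results that we use.
Section~\ref{sec:elim} describes the elimination scheme for inputs whose column
degrees decay in a prescribed way. It is applied to the determinant in
Section~\ref{sec:det} and to the Hermite form in Section~\ref{sec:hermite}.
Section~\ref{sec:general} reduces the general case to such inputs, which
completes the proofs of both theorems. Section~\ref{sec:limits} discusses how far
the bounds could be lowered, and we close with some open questions.

\section{Preliminaries}\label{sec:prelim}

For a matrix $\m M$, we write $\col(\m M)$ for the $\Kx$-module and $\spn(\m M)$
for the $\K(x)$-space generated by its columns. The submatrix of the rows in a
set $I$ is $\m M_I$, and that of the columns in $I$ is $\m M_{*,I}$. In sums of
degrees, zero rows and columns count for $0$.

\subsection{Diagonal degrees}

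Let $\mathcal F\subset\K(x)^m$ be a finitely generated $\Kx$-module of rank $m$.
Let $h_i(\mathcal F)$ be the least degree of $p_i$ among the $\m p\in\mathcal F$
with $p_1=\dots=p_{i-1}=0\ne p_i$. These numbers are the degrees of the diagonal
entries of any lower triangular basis of $\mathcal F$. Hence, for a nonsingular
lower triangular $\m T$ over $\K(x)$,
\begin{equation}\label{eq:triangular}
  h_i(\m T\mathcal F)=h_i(\mathcal F)+\deg t_{ii}.
\end{equation}
A matrix $\m H$ in Hermite form with diagonal degrees $h_i$ is the product of
$\diag(x^{h_i})$ and a power series in $1/x$ with constant term $\m I$.
Therefore
\begin{equation}\label{eq:proper}
  \deg(\m H^{-1}\m p)\le\max_i(\deg p_i-h_i).
\end{equation}
If $\m B$ has $\bO(m)$ columns and degree at most $e\ge1$, and $\m H^{-1}\m B$ is
polynomial, then inverting that series to order $e+1$ yields $\m H^{-1}\m B$ in
$\sO(m^\omega e)$ operations.

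\subsection{Partial linearization}

We use the partial linearization of \cite[Section 6]{GSSV} in the following form.

\begin{lemma}\label{lem:split}
Let $\m G$ be a polynomial matrix with cover $(r,c)$, and let $\rho\ge1$ be an
integer. Without arithmetic in $\K$ one can build a matrix $\widetilde{\m G}$
with $\alpha\le|r|/\rho$ more rows and columns. Its first $\alpha$ columns have
degree at most $\rho$, its column $\alpha+j$ has degree at most $c_j+\rho$, and:
\begin{enumerate}[(i)]
\item deleting the first $\alpha$ coordinates is a bijection from the right
kernel of $\widetilde{\m G}$ to that of $\m G$, both over $\Kx$ and over $\K(x)$;
\item if $\m G$ is nonsingular, then $\det\widetilde{\m G}=\det\m G$ and the
Hermite form of $\m G$ is the trailing block of that of $\widetilde{\m G}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha_i=\lfloor r_i/\rho\rfloor$ and $\alpha=\sum\alpha_i$. Write row $i$
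as $\sum_{t=0}^{\alpha_i}x^{t\rho}\m g_{i,t}$ with $\deg\m g_{i,t}<\rho$ for
$t<\alpha_i$. Collect the rows $\m g_{i,0}$ in $\m G_0$ and the others in
$\m G_+$. Let $\widetilde{\m G}=\stack{\m U&\m G_+}{\m X&\m G_0}$, where for
$t\ge1$ the new column $(i,t)$ has $1$ in row $(i,t)$, has $-x^\rho$ in row
$(i,t-1)$, and is otherwise zero. Then $\m U$ is unit triangular and
$\m G=\m G_0-\m X\m U^{-1}\m G_+$, which gives (i). Column operations of
determinant $1$ turn $\widetilde{\m G}$ into $\stack{\m I&\m 0}{*&\m G}$, which
gives (ii).
\end{proof}

\subsection{Known algorithms}

\begin{theorem}\label{thm:tools}
For matrices with $\Theta(m)$ rows and columns, and for $\sigma\ge m$, each of
the following can be computed deterministically in $\sO(m^{\omega-1}\sigma)$
operations.
\begin{enumerate}[(i)]
\item The determinant and the Hermite form of a nonsingular matrix having a
cover of size at most $\sigma$ \cite{LNZ}.
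\item A left kernel basis \cite{ZLS12} and a row basis \cite{ZL13} of a matrix of
full column rank whose row degrees sum to at most $\sigma$. The row degrees of
either basis also sum to at most $\sigma$.
\item The row rank profile, that is, the lexicographically first maximal set of
independent rows, of a matrix of degree at most $\sigma/m$ \cite{LNVZ22}.
\item For any shift, the shifted Popov basis of
$\{\m v:(\m F\m v)_i\equiv0\bmod g_i\text{ for all }i\}$, where
$\sum\deg g_i\le\sigma$ and row $i$ of $\m F$ is reduced modulo $g_i$
\cite[Theorem 1.4]{Nei16}.
\end{enumerate}
\end{theorem}

We record three consequences. By transposing and reversing the indices, (i) gives
a lower triangular basis of the \emph{row} module, whose column degrees sum to
the degree of the determinant. By Lemma~\ref{lem:split} applied to the transpose
with $\rho=\lceil\sigma/m\rceil$, the kernel computation in (ii) extends to a
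matrix given with a cover of size $\sigma$; the row degrees of the result sum to
$\bO(\sigma)$. Finally, suppose that we want the solutions in (iv) with
$\deg v_j\le e_j$ for all $j$. Take the shift $(-e_j)_j$. By the predictable
degree property of reduced bases, a $\K$-basis of these solutions is formed by
those multiples $x^a\m v$ of basis vectors that respect the bounds.

\begin{theorem}\label{thm:modtools}
There are deterministic algorithms for the following tasks.
\begin{enumerate}[(i)]
\item Given $m$ monic polynomials of total degree at most $\sigma\ge m$, find
pairwise coprime nonconstant monic polynomials and write each input as a product
of their powers, in $\sO(\sigma)$ operations \cite{Ber05}.
\item Given a nonconstant $f$ and $\m S\bmod f$ for $\m S\in\Kx^{m\times m}$,
find $\m U,\m V$ invertible modulo $f$ with
$\m U\m S\m V\equiv\diag(\varphi_1,\dots,\varphi_m)\bmod f$, in
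$\sO(m^\omega\deg f)$ operations. Here $\varphi_1\mid\dots\mid\varphi_m$ are the
gcds of $f$ with the invariant factors of $\m S$. This is the Smith form
algorithm of \cite[Chapter 7]{Sto00} over the ring $\Kx/(f)$.
\end{enumerate}
\end{theorem}

Applying (ii) to $\m V$ also gives $\m V^{-1}\bmod f$.

\section{Eliminating the columns of low degree}\label{sec:elim}

\subsection{One elimination step}\label{sec:step}

The following notation is used in Sections~\ref{sec:elim} to~\ref{sec:hermite}.
Let $\m M=[\m M_h\ \ \m M_\ell]\in\Kx^{m\times m}$ be nonsingular. The block
$\m M_h$ has $k$ columns, with $1\le k\le m/2$, and arbitrary degree. Set
\[
  \delta=\max(1,\deg\m M_\ell),\qquad \rho=4\lceil m/k\rceil\delta .
\]
Let $I$ be the row rank profile of $\m M_\ell$ and let $J$ be its complement.
Then $|J|=k$, and $\m S=(\m M_\ell)_I$ is nonsingular.

\begin{lemma}\label{lem:compress}
Let $\m E$ be a polynomial matrix with $m-k$ columns and at most $2k$ rows,
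possibly none, whose row degrees sum to at most $3m\delta$. From $\m M_\ell$ and
$\m E$ one can compute in $\sO(m^\omega\delta)$ operations matrices
$\m N\in\Kx^{\kappa\times m}$ and $\m Z\in\Kx^{\kappa\times(\kappa-k)}$ of degree
at most $\rho$, with $\kappa\le4k$, such that:
\begin{enumerate}[(i)]
\item a vector $\m p\in\Kx^m$ satisfies $\m N\m p\in\col(\m Z)$ if and only if
$\m p=\m M_\ell\m v$ for some $\m v\in\K(x)^{m-k}$ with $\m E\m v$ polynomial;
\item there is a nonzero $\theta\in\K(x)$ with
$\det[\m N\m X\ \ \m Z]=\theta\det[\m X\ \ \m M_\ell]$ for all
$\m X\in\K(x)^{m\times k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Compute a left kernel basis $\m K$ of $\stack{\m M_\ell}{\m E}$. It has $k$ more
rows than $\m E$, and its row degrees sum to at most $4m\delta\le k\rho$. Its
right kernel over $\K(x)$ consists of the vectors $(\m M_\ell\m v,\m E\m v)$.
Apply Lemma~\ref{lem:split} to $\m K$, with $r$ its row degrees and $c=0$. This
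adds at most $k$ rows and columns. Let $\m N$ consist of the columns of
$\widetilde{\m K}$ that come from the first $m$ columns of $\m K$, and let $\m Z$
consist of the others. Then (i) follows from Lemma~\ref{lem:split}(i).

Over $\K(x)$, the same description of the kernel shows that $\m Z$ has full
column rank, and that $\m N\m p\in\spn(\m Z)$ exactly when
$\m p\in\spn(\m M_\ell)$. So $\m N$ induces an isomorphism between the
$k$-dimensional spaces $\K(x)^m/\spn(\m M_\ell)$ and $\K(x)^\kappa/\spn(\m Z)$.
The two determinants in (ii) are thus nonzero alternating $k$-linear forms on
the first space, and such forms are proportional.
\end{proof}

Both of our algorithms use this lemma to replace $\m M$ by a matrix of the
following kind.

\begin{definition}\label{def:rule}
A \emph{reduction rule} computes, from $\m M_\ell$ alone and in
$\sO(m^\omega\rho)$ operations, polynomial matrices $\m G$ and $\m B$ of degree
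at most $\rho$ such that
\[
  \m M'=\Bigl[\ \m G\stack{\m M_h}{\m I_k}\quad \m B\ \Bigr]
\]
is square and nonsingular, of dimension at most $7k$.
\end{definition}

\subsection{Deferred products and computational cost}

Fix an integer $b$ with $b^{\omega-2}\ge60$. It depends only on $\omega$, and we
treat it as a constant.

\begin{definition}
For $d\ge1$, a nonsingular $\m A\in\Kx^{n\times n}$ is \emph{$d$-admissible} if
$n=b^\lambda$ for an integer $\lambda$, and column $j$ has degree at most
$d(n/j)^{\omega-1}$ for all $j$.
\end{definition}

For such a matrix and $0\le i\le\lambda$, put $k_i=n/b^i$ and
$e_i=d\,b^{i(\omega-1)}$. Then $nk_i^{\omega-1}e_i=n^\omega d$. Cutting matrices
into square blocks, we obtain:
\begin{equation}\label{eq:wide}
\parbox{0.85\textwidth}{a matrix product in degree $\bO(e_i)$, with two of its
three dimensions in $\bO(k_i)$ and the third in $\bO(n)$, costs
$\sO(n^\omega d)$.}
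\end{equation}
Given a reduction rule, let $\m A_0=\m A$. \emph{Step $i$}, for
$0\le i<\lambda$, applies the rule to $\m M=\m A_i$ with $k=k_{i+1}$ and defines
$\m A_{i+1}=\m M'$. The dimension of $\m A_i$ lies between $k_i$ and $7k_i$. We
do not write down the blocks $\m M_h$ of these matrices.

\begin{proposition}\label{prop:chain}
Let $\m A$ be $d$-admissible.
\begin{enumerate}[(i)]
\item At step $i$ we have $\rho=\bO(e_i)$ and $m^\omega\rho=\bO(n^\omega d)$. The
column degrees of each $\m A_i$ sum to $\bO(n^{\omega-1}d)$.
\item In $\sO(n^\omega d)$ operations one can compute the blocks $\m M_\ell$ of
all steps, run the rule on them, and compute $\m A_\lambda$.
\item After this, $\m A_i\bmod f$ can be computed in $\sO(n^\omega d)$ operations
for any nonzero $f$ of degree $\bO(e_i)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\m A^+=\stack{\m A}{\m I_n}$. We maintain a matrix $\m P_i$ with $2n$
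columns such that $\m A_i$ and $\m P_i\m A^+$ have the same first $k_i$ columns.
We store $\m P_i$ and the remaining columns of $\m A_i$, and we claim that all
these have degree at most $60b\,e_i$. We start with $\m P_0=[\m I_n\ \ \m 0]$.

Consider step $i$. By the choice of $b$ we have $60b\,e_i\le e_{i+1}$. The block
$\m M_\ell$ consists of the stored columns and of the products of $\m P_i$ with
the columns $k_{i+1}<j\le k_i$ of $\m A^+$. Those columns of $\m A^+$ have degree
at most $e_{i+1}$. So $\delta\le2e_{i+1}$, and $m/k\le7b$ gives
$\rho\le56b\,e_{i+1}$. Let $\m D$ be the $k\times2n$ matrix selecting the rows
$n+1,\dots,n+k$. We store $\m B$ and $\m P_{i+1}=\m G\stack{\m P_i}{\m D}$. Their
degrees are at most $(56b+1)e_{i+1}$, which proves the claim.

It follows that $m^\omega\rho=\bO(k_i^\omega e_i)=\bO(n^\omega d)$. The column
degrees of $\m A_i$ sum to at most $\bO(k_ie_i)+\sum_jd(n/j)^{\omega-1}$, which
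is $\bO(n^{\omega-1}d)$ because $\omega>2$. This proves (i).

Each of the $\bO(\log n)$ steps makes one call to the rule and two products
covered by \eqref{eq:wide}. One more such product gives $\m A_\lambda$, and (ii)
follows. For (iii), reduce the first $k_i$ columns of $\m A^+$ modulo $f$,
multiply by $\m P_i$, and reduce the result and the stored columns. The
divisions take softly linear time, $\m A^+$ has $\bO(n^\omega d)$ coefficients,
and \eqref{eq:wide} covers the product.
\end{proof}

\section{Computing the determinant}\label{sec:det}

Apply Lemma~\ref{lem:compress} with $\m E$ empty, and set
$\m M'=[\m N\m M_h\ \ \m Z]$. By part (ii) of that lemma, this is a reduction
rule and
\begin{equation}\label{eq:det}
  \det\m M=\det\m M'\cdot
  \frac{\det[\m I_{*,J}\ \ \m M_\ell]}{\det[\m N_{*,J}\ \ \m Z]} .
\end{equation}
The numerator is $\pm\det\m S\neq0$, so the denominator is nonzero too.

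\begin{algorithm}[H]
\caption{Determinant of a $d$-admissible matrix $\m A$}\label{alg:det}
\begin{enumerate}\setlength\itemsep{0pt}
\item Run steps $0,\dots,\lambda-1$ with the rule above, as in
Proposition~\ref{prop:chain}.
\item Compute $\det\m A_\lambda$.
\item For $i=\lambda-1,\dots,0$, obtain $\det\m A_i$ from $\det\m A_{i+1}$ by
\eqref{eq:det}. Return $\det\m A_0$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:det}
Algorithm~\ref{alg:det} computes the determinant of a $d$-admissible matrix in
$\sO(n^\omega d)$ operations.
\end{proposition}
\begin{proof}
The matrix $\m A_\lambda$ has dimension at most $7$ and degree
$\bO(n^{\omega-1}d)$. At each step, the set $J$ and the two determinants in the
fraction cost $\sO(m^\omega\rho)$ by Theorem~\ref{thm:tools}. The multiplication
and the exact division involve degrees $\bO(n^{\omega-1}d)$. We conclude by
Proposition~\ref{prop:chain}.
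\end{proof}

\section{Computing the Hermite form}\label{sec:hermite}

The rule of Section~\ref{sec:det} retains $\spn(\m M_\ell)$, whereas the Hermite
form depends on $\col(\m M_\ell)$. We first give a rule that takes this module
into account. We then show how to pass from the Hermite form of $\m M'$ to that
of $\m M$.

\subsection{Accounting for torsion}

\begin{example}
If $\m M_\ell=\stack{x\m I}{\m 0}$, then the torsion of $\Kx^m/\col(\m M_\ell)$
needs $m-k$ generators, but it is annihilated by $x$. If $x\m I$ is replaced by
$\diag(x-\xi_1,\dots,x-\xi_{m-k})$ with distinct $\xi_i$, then the annihilator
has degree $m-k$, but one generator suffices. In the next lemma, $f$ deals with
the first situation and $\m E$ with the second.\hfill$\diamond$
\end{example}

\begin{lemma}\label{lem:torsion}
In $\sO(m^\omega\rho)$ operations one can compute a monic $f$ of degree at most
$2m\delta/k$, and a matrix $\m E\in\Kx^{2k\times(m-k)}$ whose row degrees sum to
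at most $3m\delta$, with the following property. If $\m v\in\K(x)^{m-k}$ is such
that $f^{-1}\m S\m v$ and $\m E\m v$ are polynomial, then $\m v$ is polynomial.
\end{lemma}
\begin{proof}
Compute a triangular basis $\m T$ of the row module of $\m S$, with monic
diagonal entries $t_i$. Apply Theorem~\ref{thm:modtools}(i) to these entries, and
write $\prod_it_i=\prod_gg^{\mu_g}$ with the $g$ pairwise coprime. This product
has degree $\deg\det\m S\le m\delta$. Call $g$ \emph{light} if $\mu_g<k$ and
\emph{heavy} otherwise.

For light $g$, the set $I_g=\{i:g\mid t_i\}$ has at most $\mu_g<k$ elements. For
$1\le a\le k$, let $u_{a,i}$ be the product of the light $g$ for which $i$ is the
$a$th element of $I_g$, and let $u_a=\prod_iu_{a,i}$. Let $\m E_1$ have the
entries $u_a/u_{a,i}$. Its row degrees sum to at most
$\sum_a\deg u_a\le m\delta$, and it is computed in $\sO(m^2\delta)$ operations.

Let $f=\prod_{g\text{ heavy}}g^{\lceil\mu_g/k\rceil}$, so that
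$\deg f\le2m\delta/k\le\rho$. Compute $\m U\m S\m V\equiv\diag(\varphi_i)\bmod f$
by Theorem~\ref{thm:modtools}(ii). Let $\m E_2$ be the last $k$ rows of
$\m V^{-1}\bmod f$, or zero if $f=1$. Then $\m E=\stack{\m E_1}{\m E_2}$
satisfies the bounds on degrees and cost.

Suppose that $\m v$ satisfies the hypotheses and is not polynomial. Let $q$ be
its least common denominator, let $\pi$ be an irreducible factor of $q$, and put
$\m w=q\m v$. Then
\[
  \m w\not\equiv\m 0\bmod\pi,\qquad \m E\m w\equiv\m 0\bmod\pi,\qquad
  \m S\m w\equiv\m 0\bmod\pi f .
\]
So $\pi$ divides $\det\m S$, and hence divides exactly one $g$.

Assume that $g$ is light. If $i$ is the $a$th element of $I_g$, then row $a$ of
$\m E_1$ is, modulo $\pi$, a nonzero multiple of the $i$th unit vector. Thus
$w_i\equiv0\bmod\pi$ for $i\in I_g$. The principal submatrix of $\m T$ on the
remaining indices is invertible modulo $\pi$, and $\m T\m w\equiv\m 0\bmod\pi$.
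So $\m w\equiv\m 0\bmod\pi$, a contradiction.

Assume that $g$ is heavy, and let $\nu\ge1$ be the multiplicity of $\pi$ in $f$.
Its multiplicity in $\det\m S$ is at most $k\nu$, so $\pi^\nu$ divides at most
$k$ invariant factors of $\m S$. Hence $\pi^\nu\nmid\varphi_i$ unless $i$ is
among the last $k$ indices. Put $\m z=\m V^{-1}\m w\bmod f$. From
$\varphi_iz_i\equiv0\bmod f$ we get $\pi\mid z_i$ for all but the last $k$
indices. For those, $\pi\mid z_i$ follows from $\m E_2\m w\equiv\m 0\bmod\pi$.
Again $\m w\equiv\m 0\bmod\pi$, a contradiction.
\end{proof}

From now on, $\m N$ and $\m Z$ are given by Lemma~\ref{lem:compress} for this
$\m E$. For $\m p\in\Kx^m$ we have
\begin{equation}\label{eq:member}
  \m p\in\col(\m M_\ell)\iff
  \m N\m p\in\col(\m Z)\ \text{ and }\ \m p\in\col(\m M_\ell)+f\Kx^m .
\end{equation}
The forward implication is immediate. Conversely, write $\m p=\m M_\ell\m v$ with
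$\m E\m v$ polynomial, and $\m p\equiv\m M_\ell\m v_0\bmod f$ with $\m v_0$
polynomial. Lemma~\ref{lem:torsion} shows that $\m v-\m v_0$ is polynomial.

\subsection{The reduction rule}\label{sec:rule}

We add $k$ coordinates that record the coefficients of $\m M_h$ modulo $f$. Put
$\widehat m=m+k$ and
\[
  \hm M=[\hm M_h\ \ \hm M_\ell],\qquad
  \hm M_h=\begin{bmatrix}\m M_h\\\m I_k\end{bmatrix},\qquad
  \hm M_\ell=\begin{bmatrix}\m M_\ell&\m 0\\\m 0&f\m I_k\end{bmatrix}.
\]
Let $\Lambda=\col(\hm M)$ and $h_i=h_i(\Lambda)$, and let $\hm H$ be the Hermite
form of $\hm M$. The projection of $\Lambda$ on the first $m$ coordinates is
$\col(\m M)$. So the Hermite form $\m H$ of $\m M$ is the leading $m\times m$
block of $\hm H$. We also put
\[
  \hm N=\diag(\m N,\m I_k),\qquad \hm Z=\diag(\m Z,f\m I_k),\qquad
  \hm S=\diag(\m S,f\m I_k).
\]
The row rank profile of $\hm M_\ell$ is
$\widehat I=I\cup\{m+1,\dots,\widehat m\}$, and we index the rows and columns of
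$\hm S$ by this set. Each row of $\hm M_\ell$ with index in $J$ is a
$\K(x)$-combination of earlier rows with index in $\widehat I$. Therefore
\begin{equation}\label{eq:echelon}
  \text{column $i\in\widehat I$ of $\hm M_\ell\hm S^{-1}$ has $1$ in row $i$ and
  zeros above it.}
\end{equation}

Let $a_i$, for $i\in\widehat I$, be the diagonal degrees of the Hermite form of
$\hm S$. Define
\[
  R=J\cup\{i\in\widehat I:a_i>\rho\},\qquad
  L=\{1,\dots,\widehat m\}\setminus R .
\]
Since $\sum_{i\in I}a_i\le m\delta\le k\rho$ and $\deg f\le\rho$, we have
$R\subseteq\{1,\dots,m\}$ and $|R|\le2k$. The coordinates in $R$ are kept in the
smaller matrix, which is
\[
  \m M'=\begin{bmatrix}\hm N\hm M_h&\hm Z&-\hm N_{*,R}\\
  \m 0&\m 0&\m I\end{bmatrix}.
\]
Its dimension is $\kappa+k+|R|\le7k$, and its determinant is
$f^k\det[\m N\m M_h\ \ \m Z]\ne0$. All of $f$, $\m N$, $\m Z$ and $R$ depend only
on $\m M_\ell$. So this is a reduction rule, with $\m G=\stack{\hm N}{\m 0}$.

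For $\m p\in\K(x)^{\widehat m}$, write $\Pi\m p=(\hm N_{*,L}\m p_L,\ \m p_R)$.

\begin{lemma}\label{lem:lattice}
A vector $\m p\in\Kx^{\widehat m}$ lies in $\Lambda$ if and only if
$\Pi\m p\in\col(\m M')$ and $\m p\in\Lambda+f\Kx^{\widehat m}$.
\end{lemma}
\begin{proof}
The first condition is equivalent to
$\hm N\m p\in\col([\hm N\hm M_h\ \ \hm Z])$. By \eqref{eq:member}, it holds for
every $\m p\in\Lambda$, and so does the second.

Conversely, let $\m p=(\m p',\m p'')$, with $\m p''\in\Kx^k$, satisfy both
conditions. The first gives $\m w\in\Kx^k$ with
$\m N(\m p'-\m M_h\m w)\in\col(\m Z)$ and $\m w\equiv\m p''\bmod f$. The second
gives $\m w_0\equiv\m p''\bmod f$ with
$\m p'-\m M_h\m w_0\in\col(\m M_\ell)+f\Kx^m$. As $\m w\equiv\m w_0\bmod f$, the
last relation also holds for $\m w$. Now \eqref{eq:member} gives
$\m p'-\m M_h\m w\in\col(\m M_\ell)$, and so $\m p\in\Lambda$.
\end{proof}

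Let $\m H'=\stack{\m H'_u}{\m H'_d}$ be the Hermite form of $\m M'$, where
$\m H'_d$ has $|R|$ rows. We index the last $|R|$ rows and columns of $\m H'$ by
$R$, in increasing order, and write $h'_j$ for the diagonal degree at $j\in R$.

\begin{lemma}\label{lem:degrees}
\begin{enumerate}[(i)]
\item We have $h_i\le\rho$ for $i\in L$, and $h_j\le h'_j+\rho$ for $j\in R$.
\item The row degrees of $\m H'_u$ sum to at most $5k\rho$, and
$\sum_{j\in R}(h'_j-h_j)\le\widehat m\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Multiply $\hm M_\ell\hm S^{-1}$ on the right by the Hermite form of $\hm S$.
The resulting columns lie in $\Lambda$, so \eqref{eq:echelon} gives $h_i\le a_i$
for $i\in\widehat I$. This proves the first bound. For $j\in R$, define
$\m g^{(j)}\in\Kx^{\widehat m}$ to be zero on $L$ and equal to column $j$ of
$\m H'_d$ on $R$. Its first nonzero entry is in row $j$ and has degree $h'_j$.
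Moreover $\Pi\m g^{(j)}$ is a column of $\m H'$. By Lemma~\ref{lem:lattice},
$f\m g^{(j)}\in\Lambda$, which proves the second bound.

(ii) The module $\col(\m H'_u)$ contains the columns of
$[\hm N_{*,J}\ \ \hm Z]$. This matrix is nonsingular by
Lemma~\ref{lem:compress}(ii), and has dimension at most $5k$ and degree at most
$\rho$. So the determinant of the leading square block of $\m H'_u$ has degree at
most $5k\rho$, which is the first claim. Next, the module
$\{\m q:(\m 0,\m q)\in\col(\m M')\}$ has codimension $\sum_{j\in R}h'_j$ over $\K$
in $\Kx^R$. By Lemma~\ref{lem:lattice}, it contains the kernel of the natural map
$\Kx^R\to\Kx^{\widehat m}/\Lambda$. Hence
$\sum_{j\in R}h'_j\le\sum_{j\in R}h_j+\sum_{i\in L}h_i$, and we conclude by (i).
\end{proof}

We now introduce coordinates in which the vectors of interest have low degree.
Define the injective $\K(x)$-linear map
\[
  \Phi\m p=(\m u,\m y)=(\m p_L,\ \m H'^{-1}\Pi\m p).
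\]
Its image is given by the equation $\m H'_u\m y=\hm N_{*,L}\m u$. One recovers
$\m p$ from $\m p_L=\m u$ and $\m p_R=\m H'_d\m y$.

Compute $\m U\hm M\m V\equiv\diag(\varphi_i)\bmod f$ by
Theorem~\ref{thm:modtools}(ii), and let $\m C'=\diag(f/\varphi_i)\m U$; if $f=1$,
let $\m C'=\m 0$. A polynomial vector $\m p$ lies in $\Lambda+f\Kx^{\widehat m}$
exactly when $\m C'\m p\equiv\m 0\bmod f$. Put
$\m C=[\m C'_{*,L}\ \ \m C'_{*,R}\m H'_d]\bmod f$. Then Lemma~\ref{lem:lattice}
says that, for $\m p\in\K(x)^{\widehat m}$,
\begin{equation}\label{eq:criterion}
  \m p\in\Lambda\iff \Phi\m p\text{ is polynomial and }
  \m C\,\Phi\m p\equiv\m 0\bmod f .
\end{equation}
Given $\m H'$ and $\m M\bmod f$, we obtain $\m C$ in
$\sO(m^\omega\rho+k\deg\det\m M')$ operations. The second term pays for reducing
$\m H'_d$ modulo $f$. In the next two subsections we assume that $\m H'$, $\m C$
and the data of the reduction rule are known.

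\subsection{Finding the diagonal degrees}

We will divide the large degrees out of $\Lambda$ by a triangular transformation.
The result is a module of rational vectors, so we first treat such modules.

\begin{lemma}\label{lem:fraction}
Let $\m P\in\Kx^{m\times m}$ be nonsingular, and let $\m Q$ be a polynomial
matrix with $\bO(m)$ rows, $m$ columns and rank $m$. Assume that both have degree
$\bO(\rho)$. For
$\mathcal F=\{\m P\m z:\m z\in\K(x)^m,\ \m Q\m z\text{ polynomial}\}$, all
$h_i(\mathcal F)$ can be computed in $\sO(m^\omega\rho)$ operations.
\end{lemma}
\begin{proof}
Replace $\m Q$ by a row basis, so that $\mathcal F=\col(\m P\m Q^{-1})$. Compute
a left kernel basis $[\m K_1\ \ {-\m K_2}]$ of $\stack{\m Q}{\m P}$. Both blocks
are nonsingular, and $\m P\m Q^{-1}=\m K_2^{-1}\m K_1$. Compute a lower
triangular basis $\m T$ of the row module of $\m K_2$, with column degrees
summing to $\deg\det\m K_2=\bO(m\rho)$. Then $\m K_2=\m V\m T$ for a unimodular
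$\m V$, and $\m T\mathcal F=\col(\m V^{-1}\m K_1)\subseteq\Kx^m$.

Next compute a left kernel basis $[\m K_3\ \ \m K_4]$ of $\stack{\m T}{\m K_2}$.
Here $\m K_4$ is nonsingular and $\m K_3=-\m K_4\m V$. The nonsingular matrix
\[
  \begin{bmatrix}\m K_1&-\m I&\m 0\\\m 0&\m K_4&\m K_3\\\m 0&\m 0&\m I\end{bmatrix}
\]
sends $(\m y,\m t,\m q)$ to $(\m K_1\m y-\m t,\ \m K_4(\m t-\m V\m q),\ \m q)$.
The first two blocks vanish exactly when $\m t=\m K_1\m y$ and
$\m q=\m V^{-1}\m K_1\m y$. So the trailing block of its Hermite form is a
triangular basis of $\m T\mathcal F$, and \eqref{eq:triangular} gives the
$h_i(\mathcal F)$.

The column degrees of $\m T$ and the row degrees of $\m P$, $\m Q$ and the
$\m K_i$ sum to $\bO(m\rho)$. Thus every call to Theorem~\ref{thm:tools} has
$\sigma=\bO(m\rho)$.
\end{proof}

\begin{lemma}\label{lem:diagonal}
The degrees $h_1,\dots,h_{\widehat m}$ can be computed in $\sO(m^\omega\rho)$
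operations.
\end{lemma}
\begin{proof}
Let $\m F$ be the $\widehat m\times\widehat m$ matrix which has the columns of
$\hm M_\ell$ at the indices $\widehat I$, and whose column $j\in J$ is the vector
$\m g^{(j)}$ from the proof of Lemma~\ref{lem:degrees}. Let $\m P$ agree with
$\hm S$ on $\widehat I\times\widehat I$ and with the identity elsewhere. By
\eqref{eq:echelon}, the matrix $\m T=\m F\m P^{-1}$ is lower triangular and
nonsingular. Its diagonal degrees are $0$ on $\widehat I$ and $h'_j$ for
$j\in J$. We do not compute $\m T$.

Consider $\m Q_0=\Phi\m F$, which has full column rank. Its columns in $J$ are
unit vectors. Its other columns form $\Phi\hm M_\ell$, which is polynomial by
\eqref{eq:criterion}. Since $\Pi\hm M_\ell$ has degree at most $2\rho$, so does
$\m Q_0$ by \eqref{eq:proper}, and series inversion yields $\m Q_0$ in
$\sO(m^\omega\rho)$ operations. Writing $\m p=f\m F\m z$ in \eqref{eq:criterion}
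gives
\[
  \Lambda=\m T\cdot\{f\m P\m z:\m Q\m z\text{ polynomial}\},\qquad
  \m Q=\begin{bmatrix}f\m Q_0\\\m C\m Q_0\end{bmatrix}.
\]
Now apply Lemma~\ref{lem:fraction} to $f\m P$ and $\m Q$, and use
\eqref{eq:triangular}.
\end{proof}

\subsection{Finding the entries in factored form}

\begin{lemma}\label{lem:lift}
In $\sO(m^\omega\rho)$ operations one can compute the rows of $\m H$ outside $R$,
which have degree at most $\rho$, and a polynomial matrix $\m Y$ of degree at
most $2\rho$ such that $\m H_R=\m H'_d\m Y$.
\end{lemma}
\begin{proof}
Compute the $h_i$ by Lemma~\ref{lem:diagonal}. By \eqref{eq:proper}, the columns
of $\hm H$ form a $\K$-basis of
\[
  \mathcal V=\{\m p\in\Lambda:\deg p_i\le h_i\text{ for all }i\}.
\]
For $\m p\in\mathcal V$, Lemma~\ref{lem:degrees}(i) and \eqref{eq:proper} show
that $(\m u,\m y)=\Phi\m p$ satisfies $\deg\m y\le2\rho$.

For such $\m y$, the degree bounds on $\m p_R=\m H'_d\m y$ involve only the top
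coefficients of $\m H'_d$. Indeed, for $j\in R$ let $\beta_j=\max(0,h_j-2\rho)$,
and let row $j$ of $\m H^\sharp$ be the quotient of row $j$ of $\m H'_d$ by
$x^{\beta_j}$. If $\deg\m y\le2\rho$ and $\m t=\m H^\sharp\m y$, then
\begin{equation}\label{eq:top}
  \deg\bigl((\m H'_d\m y)_j-x^{\beta_j}t_j\bigr)<h_j .
\end{equation}
Together with \eqref{eq:criterion}, this identifies $\mathcal V$ with the space
of polynomial solutions $(\m u,\m y,\m t)$ of
\begin{gather*}
  \m H'_u\m y=\hm N_{*,L}\m u,\qquad \m H^\sharp\m y=\m t,\qquad
  \m C\stack{\m u}{\m y}\equiv\m 0\bmod f,\\
  \deg u_i\le h_i,\qquad \deg\m y\le2\rho,\qquad \deg t_j\le h_j-\beta_j .
\end{gather*}
Consider an equation given by a row of $\m H'_u$ or $\m H^\sharp$ of degree $e$.
Under the degree bounds both sides have degree at most $e+2\rho$, so we may
replace the equation by a congruence modulo $x^{e+2\rho+1}$. Row $j$ of
$\m H^\sharp$ has degree $h'_j-\beta_j$, which lies between $0$ and
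$h'_j-h_j+2\rho$. By Lemma~\ref{lem:degrees}(ii), the degrees of all the moduli
thus sum to $\bO(m\rho)$. Theorem~\ref{thm:tools}(iv) now gives a $\K$-basis of
the solutions within the stated cost. It consists of $\widehat m$ vectors of
degree at most $2\rho$.

The corresponding vectors $\m p$ are the columns of $\hm H\,\Gamma$ for some
invertible constant matrix $\Gamma$. Row $i$ of $\Gamma$ is the coefficient of
$x^{h_i}$ in row $i$ of $\hm H\,\Gamma$. It can be read from $\m u$ if $i\in L$,
and from $\m t$ if $i\in R$, by \eqref{eq:top}. Multiply the basis by
$\Gamma^{-1}$ and keep its first $m$ columns. The $\m u$-part then contains the
rows of $\m H$ outside $R$, and the $\m y$-part is $\m Y$.
\end{proof}

\subsection{Algorithm and computational cost}

Let $\m H_i$ be the Hermite form of $\m A_i$, and let $\m Y_i$ be the matrix of
Lemma~\ref{lem:lift} at step $i$. For $i<\lambda$, call a row of $\m H_i$
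\emph{short} if its index is outside the set $R$ of step $i$. Call all rows of
$\m H_\lambda$ short. By Lemma~\ref{lem:lift}, a row of $\m H_i$ that is not
short is a specified row of $\m H_{i+1}$ multiplied by $\m Y_i$. By induction,
each row of $\m H_i$ has the form
\begin{equation}\label{eq:unroll}
  \m v\,\m Y_{j-1}\cdots\m Y_i,\qquad\text{with $i\le j\le\lambda$ and $\m v$ a
  specified short row of $\m H_j$.}
\end{equation}
We evaluate these products from the right, so that rows of high degree are
multiplied only by matrices with few rows.

\begin{algorithm}[H]
\caption{Hermite form of a $d$-admissible matrix $\m A$}\label{alg:hermite}
\begin{enumerate}\setlength\itemsep{0pt}
\item Run steps $0,\dots,\lambda-1$ with the rule of Section~\ref{sec:rule}, as
in Proposition~\ref{prop:chain}.
\item Compute the Hermite form $\m H_\lambda$ of $\m A_\lambda$.
\item For $i=\lambda-1,\dots,0$, with $\m M=\m A_i$ and $\m H'=\m H_{i+1}$:
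\begin{enumerate}[(a)]\setlength\itemsep{0pt}
\item compute $\m A_i\bmod f$ and the matrix $\m C$ of \eqref{eq:criterion};
\item compute $\m Y_i$ and the short rows of $\m H_i$ by Lemma~\ref{lem:lift};
\item compute $\m Y_{j-1}(\m Y_{j-2}\cdots\m Y_i)$ for $j=i+2,\dots,\lambda$, and
then all of $\m H_i$ by \eqref{eq:unroll}.
\end{enumerate}
\item Return $\m H_0$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:hermite}
Algorithm~\ref{alg:hermite} computes the Hermite form of a $d$-admissible matrix
in $\sO(n^\omega d)$ operations.
\end{proposition}
\begin{proof}
Correctness follows from Lemma~\ref{lem:lift} and \eqref{eq:unroll}. By
Proposition~\ref{prop:chain}(i), at every step both $m^\omega\rho$ and
$k\deg\det\m M'$ are $\bO(n^\omega d)$. With parts (ii) and (iii) of that
proposition, this bounds the cost of lines 1, 2, 3(a) and 3(b).

In line 3(c), the short rows of $\m H_j$ have degree $\bO(e_j)$. For $j<\lambda$
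this is Lemma~\ref{lem:lift}. For $j=\lambda$ it holds because
$\deg\det\m A_\lambda=\bO(n^{\omega-1}d)=\bO(e_\lambda)$. The matrix
$\m Y_{j-1}\cdots\m Y_i$ has $\bO(k_j)$ rows and $\bO(n)$ columns, and its degree
is $\bO(e_i+\dots+e_{j-1})=\bO(e_j)$. We multiply all the short rows of $\m H_j$
by it at once. Every product in line 3(c) is then covered by \eqref{eq:wide}, and
there are $\bO(\log^2n)$ of them in total.
\end{proof}

\section{Reduction to admissible matrices}\label{sec:general}

It remains to transform a general input into an admissible one. No cover needs
to be supplied, since a good enough one can be found quickly from the degrees.

\begin{proposition}\label{prop:general}
Let $\m A\in\Kx^{n\times n}$ be nonsingular. Without arithmetic in $\K$ one can
build a $d$-admissible matrix $\m B$ of dimension $\bO(n)$, with
$d=\sO(1+W(\m A)/n)$, such that $\det\m B=\pm\det\m A$ with a known sign, and the
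Hermite form of $\m A$ is the trailing block of that of $\m B$. Apart from
reading and copying coefficients, this takes $\sO(n^2)$ operations on integers.
\end{proposition}
\begin{proof}
Let $w\ge W(\m A)$, and let $(r,c)$ be a cover attaining $W(\m A)$. Since
$\sum_{i\le j}i^{\omega-2}\ge j^{\omega-1}/2$, we have
$c_{(j)}\le2(w/n)(n/j)^{\omega-1}$. Let $\tau$ run through the values
$1,2,4,\dots$ that do not exceed $\deg\m A$. An entry of degree at least $\tau$
lies in a row with $r_i\ge\tau/2$ or in a column with $c_j\ge\tau/2$. The numbers
of such rows and columns are at most
\[
  p_\tau=2w/\tau\qquad\text{and}\qquad
  q_\tau=n\bigl(4w/(n\tau)\bigr)^{1/(\omega-1)},
\]
which we round up to integer powers of two. Form the bipartite graph whose
vertices are the rows and columns, with weights $1/p_\tau$ and $1/q_\tau$, and
whose edges are the entries of degree at least $\tau$. It has a vertex cover of
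weight at most $2$. The linear-time algorithm of \cite{BE81} finds a vertex cover
of at most twice the least weight, hence of weight at most $4$.

We try $w=n,2n,4n,\dots$ until that algorithm returns weight at most $4$ for
every $\tau$. This happens with $w\le2\max(n,W(\m A))$. For each $\tau$ we have
then selected at most $4p_\tau$ rows and $4q_\tau$ columns. Give each row and
column twice the largest $\tau$ for which it was selected, or $0$ if there is
none. This defines a cover $(r',c')$ with
$|r'|\le\sum_\tau8\tau p_\tau=\sO(w)$. The number of columns with $c'_j\ge2\tau$
is at most $4\sum_{\tau'\ge\tau}q_{\tau'}=\bO(q_\tau)$. Hence
$c'_{(j)}=\bO((w/n)(n/j)^{\omega-1})$.

Apply Lemma~\ref{lem:split} with this cover and $\rho=1+\lfloor|r'|/n\rfloor$,
which adds fewer than $n$ rows and columns. Put an identity block in front to
make the dimension a power of $b$, and sort the columns by decreasing degree.
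Column $j$ now has degree at most $\rho+c'_{(j)}$, where $c'_{(j)}=0$ for $j>n$.
So the matrix is $d$-admissible with $d=\sO(w/n)$. Sorting the columns preserves
the Hermite form and changes the determinant by a known sign.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:det} and~\ref{thm:hermite}]
Combine Proposition~\ref{prop:general} with Propositions~\ref{prop:det}
and~\ref{prop:hermite}. For the determinant, compute $d$ for both $\m A$ and
$\m A^{\mathsf T}$, and continue with the smaller value. The bounds in terms of
the $d_j$ come from the cover $r=0$, $c=(d_j)_j$.
\end{proof}

\section{Limits on further improvement}\label{sec:limits}

Theorem~\ref{thm:det} is symmetric in rows and columns, while
Theorem~\ref{thm:hermite} is not. Part (ii) below shows that the difference comes
from the problem itself. Part (i) is a standard embedding; see \cite{SS11} for
the Popov form.

\begin{proposition}\label{prop:lower}
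Let $\m X,\m Y\in\Kx^{s\times s}$ have degree less than $e$. In $\sO(s^2e)$
operations one can build a nonsingular matrix whose Hermite form contains
$\m Y\m X$ as a block. This matrix can be chosen
\begin{enumerate}[(i)]
\item of dimension $3s$ and degree $2e$; or,
\item if $\K$ has at least $2s$ elements, of dimension $3s+1$, with one row of
degree $4se$ and all other rows constant.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), the Hermite form of
\[
\begin{bmatrix}\m I&\m 0&\m 0\\-\m X&\m I&\m 0\\\m 0&\m Y&x^{2e}\m I\end{bmatrix}
\quad\text{is}\quad
\begin{bmatrix}\m I&\m 0&\m 0\\\m 0&\m I&\m 0\\\m Y\m X&\m Y&x^{2e}\m I\end{bmatrix}.
\]
For (ii), take distinct $\xi_1,\dots,\xi_{2s}\in\K$, and put $g_i=x^{2e}-\xi_i$
and $g=\prod_ig_i$. Let $\mathcal F$ be the module of all
$(\m u,\m v,\m w)\in\Kx^{3s}$ with $v_i\equiv(\m X\m u)_i\bmod g_i$ and
$w_i\equiv(\m Y\m v)_i\bmod g_{s+i}$ for $1\le i\le s$. As $\m X$ and $\m Y\m X$
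have degree less than $2e$, the Hermite basis of $\mathcal F$ is
\[
\begin{bmatrix}\m I&\m 0&\m 0\\\m X&\diag(g_1,\dots,g_s)&\m 0\\
\m Y\m X&*&\diag(g_{s+1},\dots,g_{2s})\end{bmatrix}.
\]
The $g_i$ are pairwise coprime. So $3s$ Chinese remainder computations in degree
$4se$ give a row $\m a$ of degree less than $4se$ with
$\mathcal F=\{\m p:\m a\m p\equiv0\bmod g\}$. The basis above is then the
trailing block of the Hermite form of $\stack{g&\m a}{\m 0&\m I}$.
\end{proof}

By (ii), over a field with at least $n$ elements, the Hermite form of a matrix
with one nonconstant row, of degree $D\ge2n$, is as hard as a product in
dimension $\Theta(n)$ and degree $\Theta(D/n)$. Any discount on the term $|r|$ of
$W(\m A)$ by a power of $n$ would thus give a faster polynomial matrix product.
In contrast, the determinant of such a matrix costs $\sO(n^\omega+nD)$.

Consider next the class of matrices whose column $j$ has degree at most
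$d(n/j)^\gamma$, with $d\ge2$. Our cost for it is
$\sO(n^\omega d+n^{1+\gamma}d)$. The second term is the number of coefficients in
the first column. The class contains all matrices of degree $d$, so by (i) the
first term cannot be lowered for the Hermite form, beyond logarithmic factors,
without a faster product. For the determinant, a reduction from matrix
multiplication is given in \cite{GJV03} in the straight-line program model.

\section{Conclusion}

The determinant and the Hermite form of a nonsingular polynomial matrix can be
computed deterministically at a cost in which the $j$th largest column degree is
charged $nj^{\omega-2}$ rather than $n^{\omega-1}$. The result is asymptotic: we
have not tried to reduce the constant $b$ or the logarithmic factors.

We do not claim that the bound is optimal for every list of degrees. When it is
dominated by $k$ columns of degree $d$, with $k$ far from both $1$ and $n$, the
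cost $nk^{\omega-1}d$ exceeds both the size $nkd$ of these columns and the cost
$k^\omega d$ of a square product. Fast rectangular multiplication in
\eqref{eq:wide} is a natural tool for this range. It would also be interesting to
obtain the weighted bound for shifted Popov forms with arbitrary shifts.

\end{document}
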